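# The Minimax Round Complexity of Distributed Personalized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Personalized Empirical Risk Minimization (PERM), each of $N$ clients minimizes its own mixture of all local losses, and the mixing weights must themselves be learned. Deng, Kamani, Mahdavinia and Mahdavi proved a sublinear rate for a method based on model shuffling. Under the same assumptions and the same cost per round, we give a method that converges linearly without noise and has smaller coefficients on both of their leading noise terms. Its rate depends on the unknown weight matrix through a column load, the spectral norm and a sensitivity parameter. The first two dependences are optimal for every configuration of distinct client gradients. For equal sample sizes and small target error, we determine the minimax number of rounds for the whole problem, including weight estimation, up to universal constants.

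## 1 Introduction

A single federated model can serve heterogeneous clients poorly. PERM, introduced by Deng et al. [1], gives each client a weighted combination of all local losses. The weights favor clients whose gradients at the global optimum resemble its own. One must therefore estimate $N$ weight vectors and then solve $N$ problems that compete for the same clients.

The method of [1] passes every model through all clients in a random order. After $T$ rounds its error bound contains terms of order $1/T^2$ even when gradients are exact. It also contains a noise term that does not improve with local computation. Li and Lyu [2] later obtained sharp bounds for such sequential training of one uniformly weighted objective. They showed that a $1/T^2$ heterogeneity term is unavoidable with constant stepsizes.

Several other lines of work address parts of the problem. If the weights are known, one can run accelerated stochastic gradient descent [3] on the models in turn, at $N$ rounds per step. For a single finite sum, accelerated variance reduction is well developed [4, 5], including nonuniform smoothness [6, 7], well-conditioned sums [8] and noisy gradients [9]. Multi-model federated learning studies how to assign clients to unrelated models with given objectives [10, 11]. Deng, Kuzborskij and Mahdavi [12] exploit shared components by predicting solutions from weights, which helps when mixtures vastly outnumber components. Finally, [13, 14, 15] choose collaboration weights to minimize a client's own loss, which is a different target. To our knowledge, none of these works answers the following question: *how many rounds are necessary and sufficient to learn the PERM weights and solve all $N$ resulting problems?*

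We answer it by replacing shuffling with *model scheduling*, in which each client serves each model at a frequency set by the weights. Theorem 3 improves the main theorem of [1] and adapts to the unknown weight matrix. Theorem 4 shows that its two optimization terms are optimal matrix by matrix, even though all objectives share the same components. Theorem 5 gives the minimax complexity of the whole problem. It shows that learning the weights can cost far more than using them.

## 2 Personalized Empirical Risk Minimization

Client $j\in[N]$ has a loss $f_j:\mathbb R^d\to\mathbb R$ and a sample size $n_j$. We use the assumptions of [1].

**Assumption 1.** Every $f_j$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** On the domain $\mathcal W$, each fresh stochastic gradient is unbiased and has variance at most $\delta^2$.

**Assumption 3.** The set $\mathcal W$ is compact and convex, and $\|\nabla f_j\|\le G$ on $\mathcal W$.

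Let $F=\frac1N\sum_jf_j$, $w^*=\arg\min_{\mathcal W}F$, $g_j=\nabla f_j(w^*)$ and $D_{ij}=\|g_i-g_j\|$. For a given $\lambda>0$, the PERM weights and objectives are
$$\alpha_i^*=\arg\min_{\alpha\in\Delta_N}\sum_j\Big(\alpha_jD_{ij}^2+\frac{\lambda\alpha_j^2}{n_j}\Big),\qquad \Phi(\alpha,v)=\sum_j\alpha_jf_j(v).$$
This is the normalization of $\Phi$ used in the proofs of [1]. The error of client $i$ at $v$ is
$$\mathcal E_i(v)=\Phi(\alpha_i^*,v)-\min_{\mathcal W}\Phi(\alpha_i^*,\cdot).$$

Put $c_j=n_j/(2\lambda)$ and $\kappa_g=\max_jc_j$. The optimality conditions give
$$\alpha^*_{ij}=c_j(r_i^2-D_{ij}^2)_+,\tag{1}$$
where $r_i>0$ makes the row sum to one. Let $A^*$ be the matrix with rows $\alpha_i^*$.

**Protocol.** In one round, each client receives one point of $\mathcal W$ and returns the mean of $K$ stochastic gradients at it. This costs the same computation and communication as a round in [1], where an epoch consists of $N$ rounds.

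The algorithms of [1] also use exact local gradients when they form the weights. We write $\iota=0$ when this is allowed and $\iota=1$ when only stochastic gradients are available. Set
$$\chi=\iota+\kappa\min\{1,\kappa/N\}.$$

**Definition 1 (Load).** Let $\psi(k)=1/\ln(1+k^{-1/2})$, with $\psi(0)=0$. The load of a row-stochastic $N\times N$ matrix $A=(\alpha_{ij})$ is
$$\Lambda(A)=\max_j\sum_i\psi(\kappa\alpha_{ij}).$$

The function $\psi$ is increasing. The inequalities $\frac{2x}{2+x}\le\ln(1+x)\le x$ and concavity of the logarithm give
$$\sqrt k\le\psi(k)\le\sqrt k+\tfrac12,\qquad \psi(Ck)\le\sqrt C\,\psi(k)\quad(C\ge1).\tag{2}$$
Every row therefore has $\sum_j\psi(\kappa\alpha_{ij})\ge\sqrt\kappa$, and $\sqrt\kappa\le\Lambda(A)\le\frac32N\sqrt\kappa$. The spectral norm satisfies $1\le\|A\|^2\le N$.

**Definition 2 (Dissimilarity and sensitivity).** As in [1], let
$$\zeta=\sup_{\mathcal W}\max_j\|\nabla f_j-\nabla F\|^2\le4G^2,\qquad \bar\zeta_i=\frac1N\sum_jD_{ij}^2.$$
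We also define $\mathcal N_i=\{j:D_{ij}<2r_i\}$ and $\Gamma_i=\sum_{j\in\mathcal N_i}c_jD_{ij}$.

## 3 PERM at Scale via Model Scheduling

### 3.1 Warmup: a single mixture

We first need a routine that can contact different clients at different frequencies. It uses the anchor momentum of Katyusha [4] and keeps a separate query point for each component, as in [5]. Each component also has its own momentum weight and refresh period.

Fix $\alpha\in\Delta_N$ and ignore the clients with $\alpha_j=0$. Put $k_j=\kappa\alpha_j$ and $h_j=\alpha_j(f_j-\frac\mu2\|\cdot\|^2)$. One reply from client $j$ gives an unbiased estimate $\widehat\nabla h_j$ with variance at most $\alpha_j^2\delta^2/K$.

Given $\theta\in(0,1]$ and an integer $m\ge1$, let $\rho=1+\theta$. For all $t\in\mathbb Z$ define
$$b_t=\begin{cases}\rho^t,&t\le m,\\ \rho^m(1+\theta(t-m)),&t>m,\end{cases}\qquad W_t=\sum_{s<t}b_s,\qquad\theta_t=\frac{b_t}{W_t}.$$

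**Algorithm 1.** The input consists of $x^0\in\mathcal W$, probabilities $p_j$, and residue classes $\mathcal R_j\subseteq\mathbb Z$ with periods $P_j$. Let $I_j(t)$ be the set of $P_j$ consecutive integers ending at $\max\{s\in\mathcal R_j:s\le t\}$.

Set $x^s=z_j^s=x^0$ for $s\le0$. Use one round to set $y_j=\widehat\nabla h_j(x^0)$. For $t=0,\dots,2m-1$, put $\tau_t=2\theta_t$ and $\omega_{jt}=\theta_t\sqrt{k_j}$, and do the following.

1. *Refresh round.* Let $\tilde z_j^t=P_j^{-1}\sum_{s\in I_j(t)}z_j^s$. If $t\in\mathcal R_j$, reset $y_j=\widehat\nabla h_j(\tilde z_j^t)$.
2. *Sampling round.* Let $u_j^t=(1-\tau_t-\omega_{jt})z_j^t+\omega_{jt}\tilde z_j^t+\tau_tx^t$. Draw independent $B_j\sim\mathrm{Bernoulli}(p_j)$ and form
$$\gamma^t=\sum_j\Big[y_j+\frac{B_j}{p_j}\big(\widehat\nabla h_j(u_j^t)-y_j\big)\Big].$$
3. *Server update.* Set
$$x^{t+1}=\mathcal P_{\mathcal W}\Big(\frac{x^t-\theta_t\gamma^t/\mu}{1+\theta_t}\Big),\qquad z_j^{t+1}=u_j^t+\tau_t(x^{t+1}-x^t).$$

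The output is $\hat v=\big(W_0x^0+\sum_{t=0}^{2m-1}b_tx^{t+1}\big)/W_{2m}$.

**Proposition 1.** *Suppose that $\theta\le1/(16\sqrt\kappa)$ and that, for all $j$,*
$$p_j\ge8\theta\sqrt{k_j},\qquad2\theta(P_j-1)\psi(k_j)\le1.\tag{3}$$
*Then Algorithm 1 takes $4m+1$ rounds and satisfies*
$$\mathbb E\,\Phi(\alpha,\hat v)-\min_{\mathcal W}\Phi(\alpha,\cdot)\le\frac{G^2}\mu(1+\theta)^{-m}+\frac{36\delta^2}{\mu Km}\sum_j\frac{\alpha_j^2}{p_j}.$$

### 3.2 A two-stage algorithm

**Stage 1: Conservative weight estimation.** A *pilot run of length $m$* starts by applying Algorithm 1 to $F$, with $p_j=P_j=1$ and $\theta=1/(16\sqrt\kappa)$. Call the output $\hat w$. The run then obtains each $\nabla f_j(\hat w)$, exactly if $\iota=0$ and by averaging over $m$ further rounds if $\iota=1$. Projecting onto the ball of radius $G$ gives $\hat g_j$. Lemma 3 shows that $\mathbb E\|\hat g_j-g_j\|^2$ is at most
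$$\sigma_m^2:=2\kappa^2G^2e^{-m/(17\sqrt\kappa)}+\frac{72\chi\delta^2}{Km}.$$

Because $\psi$ is very steep at zero, small spurious weights can greatly increase the load. We therefore underestimate every off-diagonal weight.

Fix $p\in(0,1)$, let $J=\lceil8\ln(N^2/p)\rceil$, and take $m\ge J$. Make $J$ independent pilot runs of length $\lfloor m/J\rfloor$. Let $\hat D_{ij}$ be a median of the $J$ values of $\|\hat g_i-\hat g_j\|$, and put $\eta=4\sigma_{\lfloor m/J\rfloor}$. Define $\underline r_i>0$ and $\underline\alpha_{ij}$ by
$$\sum_jc_j\big(\underline r_i^2-(\hat D_{ij}-\eta)_+^2\big)_+=1,\qquad\underline\alpha_{ij}=c_j\big(\underline r_i^2-(\hat D_{ij}+\eta)^2\big)_+.$$
The estimate $\hat A$ is obtained by adding the missing mass of each row to its diagonal entry.

**Theorem 1.** *With probability at least $1-p$, we have $\hat A\le A^*+I$ entrywise and, for all $i$,*
$$\|\hat\alpha_i-\alpha_i^*\|_1\le8\big(\Gamma_i\eta+\kappa_g|\mathcal N_i|\eta^2\big).$$

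**Stage 2: Model scheduling.** Let $A$ be row-stochastic, with load $\Lambda$. Choose a positive vector $\pi$ with $AA^\top\pi\le\|A\|^2\pi$, as in the Schur test. Such a vector is obtained by concatenating Perron vectors of the irreducible blocks of $AA^\top$. For each positive entry of $A$, set
$$p_{ij}=\frac{\psi(\kappa\alpha_{ij})}{2\Lambda}+\frac{\pi_i\alpha_{ij}}{2(A^\top\pi)_j},$$
and let $P_{ij}$ be the least power of two that is at least $\Lambda/\psi(\kappa\alpha_{ij})$.

For each $j$ we have $\sum_ip_{ij}\le1$ and $\sum_i1/P_{ij}\le1$. As in pinwheel scheduling [16], the second inequality yields disjoint residue classes $(\mathcal R_{ij})_i$ with periods $P_{ij}$. Indeed, choose the classes in order of increasing period. Those already chosen are unions of classes modulo the current period and have total density below one, so a free class remains.

Now run one copy of Algorithm 1 for each row, with a common $x^0$ and $\theta=1/(16\Lambda)$. The initial round is shared by all copies. In refresh round $t$, client $j$ serves the model $i$ with $t\in\mathcal R_{ij}$, if there is one. In a sampling round, each client $j$ independently serves at most one model, choosing model $i$ with probability $p_{ij}$.

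**Theorem 2.** *For every row-stochastic $A$, Stage 2 takes $4m+1$ rounds, and for all $i$,*
$$\mathbb E\,\Phi(\alpha_i,\hat v_i)-\min_{\mathcal W}\Phi(\alpha_i,\cdot)\le\frac{G^2}\mu e^{-m/(17\Lambda(A))}+\frac{72\|A\|^2\delta^2}{\mu Km}.$$

For comparison, running the method of [3] on the models in turn takes
$$O\Big(N\sqrt\kappa\log\frac{G^2}{\mu\epsilon}+\frac{N\max_i\|\alpha_i\|^2\,\delta^2}{\mu K\epsilon}\Big)$$
rounds. Theorem 2 is never worse, up to constants. For uniform weights within clusters of size $s$, it replaces $N\sqrt\kappa$ by at most $s+\sqrt{s\kappa}$, and it replaces the noise factor $N/s$ by $1$.

**Theorem 3.** *Under Assumptions 1–3, run Stage 1 and then run Stage 2 on $\hat A$. This takes $T\le11m$ rounds. With probability at least $1-p$ over Stage 1, every $i$ satisfies*
$$\mathbb E\,\mathcal E_i(\hat v_i)\le\frac{2G^2}\mu e^{-m/(43\Lambda(A^*))}+\frac{576\|A^*\|^2\delta^2}{\mu Km}+\frac{128\zeta}\mu\big(\Gamma_i\eta+\kappa_g|\mathcal N_i|\eta^2\big)^2,$$
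*where the expectation is over Stage 2.*

The table compares this with Theorem 2 of [1] after $R=T/N$ epochs. It takes $\iota=0$ and omits constants and logarithms.

| | Theorem 2 of [1] | Theorem 3 |
|---|---|---|
| Decay when $\delta=0$ | $1/T^2$ | $\exp(-T/\Lambda(A^*))$ |
| Coefficient of $\frac{\delta^2}{\mu KT}$ from training | $N\kappa K$ | $\lVert A^*\rVert^2\in[1,N]$ |
| Coefficient of $\frac{\delta^2}{\mu KT}$ from the weights | $N\kappa^3\kappa_g^2G^2\bar\zeta_i$ | at most $\lvert\mathcal N_i\rvert\,\kappa\min\{\kappa,N\}\,\kappa_g^2G^2\bar\zeta_i$ |

The last entry uses $\Gamma_i^2\le\kappa_g^2|\mathcal N_i|N\bar\zeta_i$. The $\eta^4$ term in Theorem 3 contributes a remainder of order $\delta^4/(KT)^2$. A corresponding fourth-order term appears in the proof of Theorem 1 of [1].

When $\iota=0$, Stage 1 uses $J$ exact gradients per client. The two-stage method of [1] uses one, and its single-loop method uses $R$. If each $\mathcal N_i$ lies inside a cluster of bounded size, the only growth with $N$ in our bound is through $J$.

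## 4 Optimality of the Rates

A query to $f_j$ could in principle help all $N$ models at once, so lower bounds for separate problems do not simply add. The next theorem shows that this sharing saves at most a constant factor in the worst case.

An algorithm has *budget $(Q,S)$* if it queries each client at no more than $Q$ distinct points and draws at most $S$ stochastic gradients from each client. Its outputs lie in $\mathcal W$. Its randomization, adaptivity and communication are unrestricted. A $T$-round algorithm with $\iota=1$ has budget $(T,KT)$.

**Theorem 4.** *Let $N\ge2$ and $\kappa\ge4$. Let $g_1,\dots,g_N$ be any distinct vectors with sum zero and norms at most $G/4$, and let $A^*$ be their weight matrix. There is $\epsilon_0>0$, independent of $\delta$, $Q$ and $S$, with the following property.*

*Suppose an algorithm with budget $(Q,S)$ achieves $\max_i\mathbb E\,\mathcal E_i\le\epsilon\le\epsilon_0$ on all instances, in all sufficiently large dimensions, that satisfy Assumptions 1–3 and have $\nabla f_j(w^*)=g_j$. Then, even if it is given $A^*$,*
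$$Q\ge\frac{\Lambda(A^*)}{256}\ln\frac{\epsilon_0}\epsilon,\qquad S\ge c\,\frac{\|A^*\|^2\delta^2}{\mu\epsilon},$$
*where $c>0$ is a universal constant.*

We now include the cost of learning the weights. Take $\iota=1$. Let $T^*(\epsilon)$ be the least number of rounds in which some algorithm achieves $\max_i\mathbb E\,\mathcal E_i\le\epsilon$ on every instance satisfying Assumptions 1–3. The algorithm knows $\mathcal W$ and all the parameters. Define
$$\beta=\kappa_gG^2,\qquad a=\min\{1,\beta+1/N\},\qquad H=N^2\beta\min\{1,\beta\}.$$

**Theorem 5.** *Let $N\ge5$, $\kappa\ge4$ and $n_1=\dots=n_N$. There is $\epsilon_1=\epsilon_1(N,\mu,L,G,\kappa_g)>0$ such that for all $\epsilon\le\epsilon_1$, $\delta\ge0$ and $K\ge1$,*
$$T^*(\epsilon)=\Theta\!\left(N\psi(\kappa a)\ln\frac{G^2}{\mu\epsilon}+\Big[1+H\Big(1+\min\Big\{\kappa,\frac{\kappa^2}N\Big\}\Big)\Big]\frac{\delta^2}{\mu K\epsilon}\right),$$
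*with universal constants.*

For example, if $\beta$ is of constant order and $\kappa^2\le N$, the complexity is
$$\Theta\Big(N\sqrt\kappa\ln\frac{G^2}{\mu\epsilon}+\frac{N^2\delta^2}{\mu K\epsilon}\Big).$$
With known weights, Theorem 2 gives a noise factor of at most $N$. In this regime, learning the weights from stochastic gradients multiplies the worst-case noise term by at least order $N$.

## 5 Discussion & Conclusion

Scheduling gives PERM a linear rate without noise and, for equal sample sizes, the optimal worst-case rate with noise. Restarting with doubled $m$ refines the weights indefinitely at constant overhead, which was a motivation for the single-loop method of [1].

The results have three limitations.

- The server stores $O(1)$ vectors for each nonzero weight, whereas [1] stores one model per client.
- The lower bounds concern small $\epsilon$ and the oracle of Assumption 2, and the logarithmic term requires high dimension. The cost of weight estimation is shown to be optimal in the worst case for $\iota=1$, not instance by instance.
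- If clients may query $K$ different points per round, the noise lower bounds are unchanged, but our lower bound on the logarithmic term loses a factor of $K$.

## Appendix A. Proof of the Two-Stage Algorithm

We use the following standard fact [17, Theorem 2.1.5]. If $h$ is convex and $L'$-smooth on $\mathbb R^d$, then
$$h(u)+\langle\nabla h(u),z-u\rangle\le h(z)-\frac{\|\nabla h(z)-\nabla h(u)\|^2}{2L'}.\tag{4}$$

### A.1 Technical Lemmas

Assume the hypotheses of Proposition 1 and put $n=2m$. Since $b_t\le b_{t+1}\le\rho b_t$, we have $W_t\ge b_t/\theta$, so $\theta_t\le\theta$. Hence $\tau_t+\omega_{jt}\le3/16$, and all points in Algorithm 1 lie in $\mathcal W$.

For a function $h$ and an integer $t<n$, define
$$\mathcal M_j^t(h)=\frac1{\tau_t}\Big[h(z_j^{t+1})-(1-\tau_t-\omega_{jt})h(z_j^t)-\frac{\omega_{jt}}{P_j}\sum_{s\in I_j(t)}h(z_j^s)\Big].$$
This equals $h(x^{t+1})$ if $h$ is affine or if $t<0$.

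The first lemma shows that the single output $\hat v$ is a convex combination of each of the different sequences $z_j$. It is the source of the function $\psi$.

**Lemma 1 (Common average).** *For every $j$ and every convex $h$, we have $\sum_{t<n}b_t\mathcal M_j^t(h)\ge W_nh(\hat v)$.*

*Proof.* Drop the index $j$. The sum converges absolutely, so we can regroup it as $\sum_{s\le n}q_sh(z^s)$, with coefficients independent of $h$. Since $b_t/\tau_t=W_t/2$, we have $q_n=W_{n-1}/2$. For $s<n$,
$$2q_s=2b_s-b_{s-1}+\sqrt k\,b_s-\frac{\sqrt k}P\sum_{t<n:\ s\in I(t)}b_t.$$
The last sum has at most $P$ terms, and each has $t\le s+2(P-1)$. By (3),
$$\rho^{2(P-1)}\le e^{1/\psi(k)}=1+k^{-1/2}.$$
Therefore $2q_s\ge b_s\big[1+\sqrt k-\sqrt k(1+k^{-1/2})\big]=0$.

Taking $h$ affine shows that $\sum_sq_s=W_n$ and $\sum_sq_sz^s=W_n\hat v$. Jensen's inequality completes the proof. ∎

Let $x^*$ minimize $\Phi(\alpha,\cdot)$ on $\mathcal W$. Put $h_0=\frac\mu2\|\cdot\|^2$ and $R_t=\|x^t-x^*\|^2$, and define
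$$Y_t=\sum_j\mathcal M_j^t(h_j)+h_0(x^{t+1})-\Phi(\alpha,x^*),\qquad V=\sum_j\frac{\alpha_j^2}{p_j}.$$

**Lemma 2 (One iteration).** *For $0\le t<n$,*
$$b_t\,\mathbb EY_t\le\frac\mu2\,\mathbb E[W_tR_t-W_{t+1}R_{t+1}]+\frac{3V\delta^2}{\mu K}\,b_t\theta_t.$$

*Proof.* Write $\Delta=x^{t+1}-x^t$ and $E_j=\|\nabla h_j(u_j^t)-\nabla h_j(\tilde z_j^t)\|^2$. The function $h_j$ is convex and $\alpha_jL$-smooth. Let $l_j$ be its linearization at $u_j^t$. Then
$$h_j(z_j^{t+1})\le(1-\tau_t-\omega_{jt})l_j(z_j^t)+\omega_{jt}l_j(\tilde z_j^t)+\tau_tl_j(x^{t+1})+\tfrac12\alpha_jL\tau_t^2\|\Delta\|^2.$$
Use $l_j\le h_j$ at $z_j^t$ and at $x^*$. At $\tilde z_j^t$, use (4) followed by Jensen's inequality. This gives
$$\mathcal M_j^t(h_j)\le h_j(x^*)+\langle\nabla h_j(u_j^t),x^{t+1}-x^*\rangle+\alpha_jL\theta_t\|\Delta\|^2-\frac{E_j}{4\mu\sqrt{k_j}}.$$

The point $x^{t+1}$ minimizes $\langle\gamma^t,\cdot\rangle+h_0+\frac\mu{2\theta_t}\|\cdot-x^t\|^2$ on $\mathcal W$. Strong convexity of this function gives
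$$\langle\gamma^t,x^{t+1}-x^*\rangle+h_0(x^{t+1})-h_0(x^*)\le\frac\mu{2\theta_t}\big(R_t-(1+\theta_t)R_{t+1}-\|\Delta\|^2\big).$$

Let $e=\sum_j\nabla h_j(u_j^t)-\gamma^t$. We have $L\theta_t\le\mu/(4\theta_t)$ and $\langle e,\Delta\rangle\le\frac{\theta_t}\mu\|e\|^2+\frac\mu{4\theta_t}\|\Delta\|^2$. Adding the inequalities above therefore yields
$$Y_t\le\frac\mu{2\theta_t}\big(R_t-(1+\theta_t)R_{t+1}\big)+\langle e,x^t-x^*\rangle+\frac{\theta_t}\mu\|e\|^2-\sum_j\frac{E_j}{4\mu\sqrt{k_j}}.$$

Condition on everything before the sampling round. Then $e$ is a sum of independent centered vectors, so the inner product has mean zero. The conditional second moment of $e$ is at most
$$\sum_jp_j^{-1}\big(\|\nabla h_j(u_j^t)-y_j\|^2+\alpha_j^2\delta^2/K\big).$$
The stored vector satisfies $\mathbb E\|y_j-\nabla h_j(\tilde z_j^t)\|^2\le\alpha_j^2\delta^2/K$. Hence
$$\mathbb E\|e\|^2\le\sum_j\frac{2\,\mathbb EE_j}{p_j}+\frac{3V\delta^2}K.$$
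Since $p_j\ge8\theta_t\sqrt{k_j}$, the total coefficient of $\mathbb EE_j$ is nonpositive. Multiplying by $b_t=\theta_tW_t$ proves the claim. ∎

### A.2 Proof of Proposition 1

Strong convexity gives
$$\tfrac\mu2R_0\le\Phi(\alpha,x^0)-\Phi(\alpha,x^*)\le \frac{G^2}{2\mu}.$$
In particular, $Y_t\le G^2/(2\mu)$ for $t<0$. Apply Lemma 1 to each $h_j$ and Jensen's inequality to $h_0$, and then sum Lemma 2:
$$W_n\,\mathbb E[\Phi(\alpha,\hat v)-\Phi(\alpha,x^*)]\le\sum_{t<n}b_t\,\mathbb EY_t\le\frac{W_0G^2}\mu+\frac{3V\delta^2}{\mu K}\sum_{t=0}^{n-1}\frac{b_t^2}{W_t}.$$

For the first term, $W_n\ge W_m=\rho^mW_0$. For the second, summing $b_{s+1}^2-b_s^2\le3\theta\rho^mb_s$ over $s<t$ gives $b_t^2\le3\theta\rho^mW_t$. Moreover,
$$W_n\ge\rho^m\sum_{l=0}^{m-1}(1+\theta l)\ge\theta\rho^mm^2/2.$$
Thus $\sum_{t=0}^{n-1}b_t^2/W_t\le12W_n/m$, which proves the proposition. ∎

### A.3 Proof of Theorem 1

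**Lemma 3 (Pilot run).** *A pilot run of length $m$ satisfies $\mathbb E\|\hat g_j-g_j\|^2\le\sigma_m^2$ for all $j$.*

*Proof.* Put $\Delta=F(\hat w)-F(w^*)$. Smoothness and strong convexity give
$$\|\nabla f_j(\hat w)-g_j\|^2\le2L\kappa\Delta.$$
Summing (4) over the clients and using $\langle\nabla F(w^*),\hat w-w^*\rangle\ge0$ bounds the same quantity by $2LN\Delta$. By Proposition 1,
$$\mathbb E\Delta\le\frac{G^2}\mu e^{-m/(17\sqrt\kappa)}+\frac{36\delta^2}{\mu NKm}.$$
Sampling at $\hat w$ adds variance at most $\iota\delta^2/(Km)$, and the projection cannot increase the error. ∎

For $D\in\mathbb R_+^N$, let $r(D)$ and $\alpha(D)$ be the radius and weights defined by (1). The radius is nondecreasing in each coordinate of $D$.

**Lemma 4 (Stability of the weights).** *Let $D,\hat D\in\mathbb R_+^N$ satisfy $|\hat D_j-D_j|\le\eta_j$. Put*
$$D_j^-=(\hat D_j-\eta_j)_+,\qquad D_j^+=\hat D_j+\eta_j,\qquad\underline\alpha_j=c_j\big(r(D^-)^2-(D_j^+)^2\big)_+.$$
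*Then $\underline\alpha\le\alpha(D)$ and $\underline\alpha\le\alpha(\hat D)$ entrywise. With $r=r(D)$, the missing mass satisfies*
$$q:=1-\sum_j\underline\alpha_j\le4\sum_{j:\,D_j<r+2\eta_j}c_j\eta_j\min\{r,D_j+\eta_j\}.$$

*Proof.* Both $D$ and $\hat D$ lie between $D^-$ and $D^+$, so monotonicity gives the first claim.

Let $\underline r=r(D^-)\le r$. Subtracting $\sum_j\underline\alpha_j$ from $\sum_j\alpha_j(D^-)=1$ gives
$$q=\sum_{j:\,D_j^-<\underline r}c_j\big(\min\{D_j^+,\underline r\}^2-(D_j^-)^2\big).$$
In each difference of squares, the two numbers differ by at most $2\eta_j$ and sum to at most $2\min\{r,D_j+\eta_j\}$. Finally, $D_j^-<\underline r$ implies $D_j<r+2\eta_j$. ∎

*Proof of Theorem 1.* By Lemma 3, one pilot run estimates $D_{ij}$ with mean squared error at most $4\sigma_{\lfloor m/J\rfloor}^2=\eta^2/4$. Its error therefore exceeds $\eta$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all medians are within $\eta$ of their targets with probability at least $1-N^2e^{-J/8}\ge1-p$.

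On this event, apply Lemma 4 to row $i$ with $\eta_j=\eta$, and call the missing mass $q_i$. We obtain $\hat A\le A^*+I$ and $\|\hat\alpha_i-\alpha_i^*\|_1\le2q_i$. It remains to show that
$$q_i\le4\eta\sum_{j\in\mathcal N_i}c_j(D_{ij}+\eta).$$
If $2\eta\le r_i$, this follows from Lemma 4. Otherwise the right side is at least $r_i^2\sum_{j:D_{ij}<r_i}c_j\ge1\ge q_i$. ∎

### A.4 Proof of Theorem 2

Each model follows Algorithm 1 exactly, because the clients make their choices independently. We have $\theta\le1/(16\sqrt\kappa)$ since $\Lambda\ge\sqrt\kappa$. Conditions (3) hold because
$$p_{ij}\ge8\theta\psi(\kappa\alpha_{ij})\ge8\theta\sqrt{\kappa\alpha_{ij}},\qquad P_{ij}\psi(\kappa\alpha_{ij})\le2\Lambda.$$
Furthermore,
$$\sum_j\frac{\alpha_{ij}^2}{p_{ij}}\le\frac{2(AA^\top\pi)_i}{\pi_i}\le2\|A\|^2.$$
Apply Proposition 1 and use $\ln(1+\theta)\ge1/(17\Lambda)$. ∎

### A.5 Proof of Theorem 3

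Let $\hat{\mathcal E}_i$ be the optimality gap of $\Phi(\hat\alpha_i,\cdot)$, and let $v_i^*$ minimize $\Phi(\alpha_i^*,\cdot)$. The two objectives differ by $\sum_j(\alpha_{ij}^*-\hat\alpha_{ij})(f_j-F)$. This function is $b$-Lipschitz on $\mathcal W$, with $b=\sqrt\zeta\,\|\hat\alpha_i-\alpha_i^*\|_1$. Hence
$$\mathcal E_i(v)\le\hat{\mathcal E}_i(v)+b\|v-v_i^*\|\le\hat{\mathcal E}_i(v)+\frac{b^2}\mu+\frac12\mathcal E_i(v).$$
Rearranging gives, for any estimated weights,
$$\mathcal E_i(v)\le2\hat{\mathcal E}_i(v)+\frac{2\zeta}\mu\|\hat\alpha_i-\alpha_i^*\|_1^2.\tag{5}$$

On the event of Theorem 1, the inequality $0\le\hat A\le A^*+I$ implies
$$\|\hat A\|\le\|A^*\|+1\le2\|A^*\|,\qquad\Lambda(\hat A)\le\Lambda(A^*)+\psi(\kappa)\le\tfrac52\Lambda(A^*).$$
Substituting Theorems 1 and 2 into (5) proves the bound. The number of rounds is at most $J(5\lfloor m/J\rfloor+1)+4m+1\le11m$. ∎

## Appendix B. Proof of Optimality

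### B.1 Technical Lemmas

The first lemma is Le Cam's two-point argument.

**Lemma 5.** *Suppose an algorithm has $\mathbb E\,\mathcal E_i\le\epsilon$ on two instances whose $i$th minimizers are at least $\sqrt{32\epsilon/\mu}$ apart. Then the KL divergence between the laws of its two transcripts is at least $1/2$.*

*Proof.* By strong convexity and Markov's inequality, the output is at distance less than $\sqrt{8\epsilon/\mu}$ from the correct minimizer with probability at least $3/4$. The total variation distance is thus at least $1/2$. Apply Pinsker's inequality. ∎

Next we place a separate hard problem near each personalized solution without changing the weights. Work in the setting of Theorem 4, write $\alpha_{ij}=\alpha_{ij}^*$, and put
$$o_i=-\frac1{2\mu}\sum_j\alpha_{ij}g_j.$$

These points are distinct. The objective defining $\alpha_i$ has the form $\|g_i\|^2-2\langle g_i,\sum_j\alpha_jg_j\rangle+R(\alpha)$, where $R$ is strictly convex and independent of $i$. If $o_i=o_k$, then $\alpha_i$ and $\alpha_k$ minimize $R$ on the same slice of the simplex, so they are equal. By (1), the map $j\mapsto\alpha_{ij}/c_j$ has the unique maximizer $j=i$. Hence $i=k$.

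Let $\mathcal I=\{i:o_i\ne0\}$, which omits at most one index. Let $A_{\mathcal I}$ consist of the rows in $\mathcal I$, and put $\Lambda_{\mathcal I}=\max_j\sum_{i\in\mathcal I}\psi(\kappa\alpha_{ij})$. Since $|\mathcal I|\ge N/2$, we have $\Lambda_{\mathcal I}\ge\sqrt\kappa/2$ and $\|A_{\mathcal I}\|^2\ge1/2$. Restoring one row adds at most $\frac32\sqrt\kappa$ to the load and at most $1$ to the squared norm. Therefore
$$\Lambda(A^*)\le4\Lambda_{\mathcal I},\qquad\|A^*\|^2\le3\|A_{\mathcal I}\|^2.\tag{6}$$

Let $\varrho$ be one third of the least distance between points of $\{0\}\cup\{o_i:i\in\mathcal I\}$. Let $\mathcal B_i$ be the ball of radius $\varrho$ about $o_i$. Let $\mathcal W$ be the ball of radius $G/(4\mu)$ about $0$, which contains every $\mathcal B_i$.

Fix a smooth radial cutoff $\varphi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le\varrho/2$ and to $0$ for $\|y\|\ge\varrho$. We can ensure $\|\nabla\varphi\|\le C_0/\varrho$ and $\|\nabla^2\varphi\|\le C_0/\varrho^2$ with a universal $C_0\ge1$. Set $\ell=\mu\varrho/(3C_0)$.

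**Lemma 6 (Localization).** *Let $h_{ij}$ be convex $C^2$ functions with $h_{ij}(0)=0$, $\|\nabla h_{ij}\|\le\ell$ and $\nabla^2h_{ij}\preceq\frac L4I$. Define*
$$f_j(x)=\mu\|x\|^2+\langle g_j,x\rangle+\sum_{i\in\mathcal I}(\varphi h_{ij})(x-o_i).$$
*These losses satisfy Assumptions 1 and 3, with $w^*=0$ and $\nabla f_j(0)=g_j$. For $i\in\mathcal I$, the minimizer of $\Phi(\alpha_i,\cdot)$ is $o_i+y_i^*$, where*
$$y_i^*=\arg\min_y\ \mu\|y\|^2+\sum_j\alpha_{ij}h_{ij}(y).$$

*Proof.* The balls are disjoint and avoid $0$. By the product rule,
$$\|\nabla^2(\varphi h_{ij})-\varphi\nabla^2h_{ij}\|\le3C_0\ell/\varrho=\mu.$$
Hence $\mu I\preceq\nabla^2f_j\preceq(3\mu+L/4)I\preceq LI$. On $\mathcal W$ we have $\|\nabla f_j\|\le G/2+G/4+(1+C_0)\ell\le G$.

The gradients at $0$ are the vectors $g_j$, which sum to zero. Finally, $\|y_i^*\|\le\ell/(2\mu)<\varrho/2$. The cutoff thus equals one near $y_i^*$, so $o_i+y_i^*$ is a stationary point of the convex function $\Phi(\alpha_i,\cdot)$. ∎

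### B.2 Proof of Theorem 4

**Number of samples.** Assume $\delta>0$. Take $h_{ij}(y)=\vartheta_{ij}y_1$ with $|\vartheta_{ij}|\le\ell$. To answer a query, the oracle draws a fresh $Z\sim\mathcal N(0,1)$ and returns the gradient with each $\vartheta_{ij}$ replaced by $\vartheta_{ij}+\delta'Z$, where $\delta'=\delta/(1+C_0)$.

Assumption 2 holds for this oracle. A query to client $j$ in $\mathcal B_i$ reveals at most $\vartheta_{ij}+\delta'Z$, and a query outside the balls reveals nothing about $\vartheta$.

Let $s_{ij}$ be $S/N$ plus the expected number of samples from client $j$ in $\mathcal B_i$ when $\vartheta=0$. Then $\sum_is_{ij}\le2S$. Put $V_i=\sum_j\alpha_{ij}^2/s_{ij}$, and let $u$ be a top unit left singular vector of $A_{\mathcal I}$. By Cauchy–Schwarz,
$$\|A_{\mathcal I}\|^2=\sum_j\Big(\sum_iu_i\alpha_{ij}\Big)^2\le2S\sum_iu_i^2V_i.$$
Hence some $i$ has $V_i\ge\|A_{\mathcal I}\|^2/(2S)$.

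Perturb only this row, by setting
$$\vartheta_{ij}=\frac{\nu\alpha_{ij}}{s_{ij}V_i},\qquad\nu=\sqrt{128\mu\epsilon}.$$
Each nonzero entry is at most $\nu/\alpha_{ij}$. This is at most $\ell$ once $\epsilon_0$ is small enough, independently of $\delta$ and $S$.

The $i$th minimizer moves by $\nu/(2\mu)=\sqrt{32\epsilon/\mu}$. Lemma 5 and the chain rule for KL divergence give
$$\frac12\le\sum_j\frac{s_{ij}\vartheta_{ij}^2}{2\delta'^2}=\frac{\nu^2}{2\delta'^2V_i}\le\frac{128\mu\epsilon S}{\delta'^2\|A_{\mathcal I}\|^2}.$$
Together with (6), this proves the bound on $S$.

**Number of points.** We use exact gradients and a variant of Nesterov's chain [17]. The flat regions and random rotation follow the idea of Woodworth and Srebro [18].

Fix a client $j$ attaining $\Lambda_{\mathcal I}$. Only the functions $h_{ij}$ for this client with $\alpha_{ij}>0$ will be nonzero. For such an index $i$, put $k=\kappa\alpha_{ij}$ and $q=q_i=(1+8k^{-1/2})^{-2}$. Then
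$$\frac q{(1-q)^2}\le\frac k{64},\qquad\ln\frac1q\le\frac{16}{\psi(k)}.$$
Let $n=Q+1$ and $\sigma=\ell/L$. For $0\le l<n$, define
$$\Delta_l=\sigma q^l(1-q),\qquad F_l=\frac{2\mu}{\alpha_{ij}}\sum_{l'=l+1}^n\sigma q^{l'}\le\frac L{32}\Delta_l.$$

Fix a nondecreasing $C^1$ function $\varsigma$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1,\infty)$, and has $\varsigma'\le2$. Set
$$\phi_l(t)=F_l\int_0^t\varsigma(s/\Delta_l)\,ds,\qquad\mathcal C_i(y_1,\dots,y_n)=\sum_{l=0}^{n-1}\phi_l(y_l-y_{l+1}),\quad y_0:=\sigma.$$
Since $0\le\phi_l''\le L/16$, the function $\mathcal C_i$ is convex and $L/4$-smooth. Also $\|\nabla\mathcal C_i\|\le2\sum_lF_l\le\ell$.

The minimizer of $\mu\|y\|^2+\alpha_{ij}\mathcal C_i(y)$ is given by $y_l=\sigma q^l$. Indeed, with $F_n=0$, the $l$th partial derivative at this point is $2\mu\sigma q^l+\alpha_{ij}(F_l-F_{l-1})=0$.

Apply Lemma 6 with $h_{ij}(y)=\mathcal C_i(U_i^\top y)-\mathcal C_i(0)$. Here the $U_i$ are independent uniformly random $d\times n$ matrices with orthonormal columns.

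Let $Q_i$ be the number of distinct queries to client $j$ in $\mathcal B_i$. Since $\sum_iQ_i\le Q$, some fixed $i$ has $\mathbb EQ_i\le Q\psi(\kappa\alpha_{ij})/\Lambda_{\mathcal I}$. By Markov's inequality, with probability at least $1/2$,
$$Q_i\le2Q\psi(\kappa\alpha_{ij})/\Lambda_{\mathcal I}.\tag{7}$$

Let $u_1,\dots,u_n$ be the columns of $U_i$, and put $\upsilon=\sigma q^n(1-q)/8$. Let $x_t$ be the $t$th distinct query to client $j$ in $\mathcal B_i$, or the output $\hat v_i$ if there is no such query. We claim that for large $d$, with probability at least $3/4$,
$$|\langle u_l,x_t-o_i\rangle|\le\upsilon\quad\text{for all }1\le t\le l\le n.\tag{8}$$

To see this, condition on the other matrices and on the algorithm's randomness. Consider a modified run in which the $t$th such query is answered using only the links $\phi_0,\dots,\phi_{t-1}$. In that run, $x_t$ depends only on $u_1,\dots,u_{t-1}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. Each inner product in (8) therefore has second moment at most $\operatorname{diam}(\mathcal W)^2/(d-n)$. Chebyshev's inequality and a union bound give (8) for the modified run.

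When (8) holds, every omitted link has argument at most $2\upsilon\le\Delta_l/4$, so its value and derivative vanish. By induction on the queries, the modified and true runs coincide. This proves the claim.

With probability at least $1/4$, both (7) and (8) hold. Take $t=Q_i+1$. Relative to $o_i$, the output has coordinate at most $\upsilon\le\sigma q^t/2$ along $u_t$, whereas the minimizer has coordinate $\sigma q^t$. Hence
$$\epsilon\ge\mathbb E\,\mathcal E_i(\hat v_i)\ge\frac{\mu\sigma^2q_i^2}{32}\,e^{-64Q/\Lambda_{\mathcal I}}.$$
Choose $\epsilon_0\le\mu\sigma^2\min_iq_i^2/32$ and apply (6). ∎

### B.3 Proof of Theorem 5

Here $c_j=\kappa_g$ for all $j$. Since $\alpha_{ii}^*=\kappa_gr_i^2\le1$, we have $r_i\le\kappa_g^{-1/2}$.

**Upper bound.** Make one pilot run of length $m$ and set $\hat D_{ij}=\|\hat g_i-\hat g_j\|\le2G$. Run Stage 2 on the plug-in weights $\hat\alpha_i=\alpha(\hat D_i)$.

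The normalization in (1) gives $N\kappa_g(r(\hat D_i)^2-4G^2)\le1$. Thus $\hat\alpha_{ij}\le\min\{1,4\beta+1/N\}\le4a$, and consequently
$$\Lambda(\hat A)\le2N\psi(\kappa a),\qquad\|\hat A\|^2\le\|\hat A\|_F^2\le4Na.$$

Apply Lemma 4 with $\eta_j=|\hat D_{ij}-D_{ij}|\le2G$. It gives
$$\|\hat\alpha_i-\alpha_i^*\|_1\le2q\le8\kappa_g\min\{\kappa_g^{-1/2},4G\}\sum_j\eta_j.$$
Since $\mathbb E\eta_j^2\le4\sigma_m^2$, we obtain $\zeta\,\mathbb E\|\hat\alpha_i-\alpha_i^*\|_1^2=O(H\sigma_m^2)$.

Now use (5), Theorem 2 and $N\psi(\kappa a)\ge\sqrt\kappa$. For every $m\ge1$,
$$\mathbb E\,\mathcal E_i(\hat v_i)=O\Big((1+\kappa^2H)\frac{G^2}\mu e^{-m/(34N\psi(\kappa a))}+\frac{(Na+H\chi)\delta^2}{\mu Km}\Big).$$
We have $Na\le1+\sqrt H\le2(1+H\chi)$. For small $\epsilon_1$, the factor $1+\kappa^2H$ changes the logarithm by at most a constant factor. This proves the upper bound.

**Lower bound from training.** Let $\nu^2=\min\{G^2/64,1/(3\kappa_g)\}$ and $b=\kappa_g\nu^2\le1/3$. Start from the vectors $0,\nu e_2,\dots,\nu e_N$ and subtract their mean. The resulting vectors $g_j$ satisfy the hypotheses of Theorem 4. By (1),
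$$\alpha_{11}^*=b+\frac{1-b}N,\qquad\alpha_{i1}^*=b+\frac{1-3b}N\quad(i\ge2).$$
All these entries are at least $\max\{b,1/N\}\ge a/128$. By (2), $\Lambda(A^*)\ge N\psi(\kappa a)/12$. Since $\|A^*\|\ge1$, Theorem 4 gives, for small $\epsilon_1$,
$$T^*(\epsilon)=\Omega\Big(N\psi(\kappa a)\ln\frac{G^2}{\mu\epsilon}+\frac{\delta^2}{\mu K\epsilon}\Big).$$

**Lower bound from weight estimation.** It remains to prove that $S=\Omega(H\chi\delta^2/(\mu\epsilon))$ when $\delta>0$. We use quadratics in $(y,z)\in\mathbb R^2\times\mathbb R^2$. The $y$ block turns a small perturbation into a change in the weights of client 1. The $z$ block turns that change into a displacement of its solution.

*Construction.* Let $G_0=G/8$ and $\nu=\frac14\min\{G_0,\kappa_g^{-1/2}\}$. Put $t=G_0$ if $\kappa_gG_0^2\ge1$, and $t=0$ otherwise.

Give each of the four labels $(s_j,u_j)\in\{\pm1\}^2$ to $m_0=\lfloor(N-1)/4\rfloor\ge N/8$ clients. The remaining clients receive the label $(0,1)$. They number at most four and include client 1. The mean $\bar u$ of the $u_j$ lies in $[0,1/2]$.

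Let $M=\operatorname{diag}(\mu,L/4)$ and $\mathbf b=(b_1,1)^\top$, with $b_1=\min\{1,\sqrt{N/\kappa}\}$. Put $M_1=M+\frac L4\mathbf b\mathbf b^\top$ and $M_j=M$ for $j\ge2$. For $\vartheta\ge0$, define
$$\begin{aligned}f_j(y,z)={}&\tfrac12y^\top M_jy+s_j\nu y_2+\vartheta\big(\mathbf 1_{j=1}\,y_2-y_1/\sqrt N\big)\\&+\mu\|z\|^2+s_j(\nu+\mu z_2)z_1-t(u_j-\bar u)z_2.\end{aligned}$$
The domain is $\mathcal W=\{\|y\|\le G_0/L\}\times\{\|z\|\le G_0/\mu\}$.

All Hessians lie between $\mu I$ and $LI$. On $\mathcal W$, we have $\|\nabla f_j\|\le6G_0+2\vartheta\le G$ for small $\vartheta$. Here and below, "small" depends only on $N,\mu,L,G,\kappa_g$.

The oracle adds $\mathcal N(0,\frac{\delta^2}2I_2)$ noise to the $y$ block. By the chain rule, the transcripts at $0$ and at $\vartheta$ have KL divergence at most $2S\vartheta^2/\delta^2$.

*Gradients at the optimum.* For small $\vartheta$ we have $w^*=(y^*,0)$, where
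$$\big(NM+\tfrac L4\mathbf b\mathbf b^\top\big)y^*=\vartheta(\sqrt N,-1)^\top.$$
Put $\Delta=\vartheta e_2+\frac L4(\mathbf b^\top y^*)\mathbf b$ and $\xi=\frac{\kappa b_1^2}{4N}+\frac1N\le\frac12$. The Sherman–Morrison formula gives
$$\Delta_2=\vartheta\Big[1+\frac1{1+\xi}\Big(\frac{\kappa b_1}{4\sqrt N}-\frac1N\Big)\Big]\ge\frac{\vartheta\sqrt\chi}6,$$
because $\chi=1+\kappa^2b_1^2/N$. For $j\ge2$,
$$D_{1j}^2=\|\Delta-s_j\nu e_2\|^2+s_j^2\nu^2+t^2(1-u_j)^2.$$

*Weights of client 1.* Call $j$ *near* if $t(1-u_j)=0$. Every other client has $D_{1j}^2\ge4/\kappa_g>r_1^2$ and receives weight zero.

At $\vartheta=0$ we must have $r_1^2>2\nu^2$. Otherwise only the clients with $s_j=0$ would receive weight, and their total weight would be at most $8\kappa_g\nu^2\le1/2$. By continuity, all near clients have positive weight for small $\vartheta$.

At least $2m_0$ near clients have $s_j\ne0$, and their signs are balanced. Formula (1) therefore gives
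$$\bar s:=\sum_j\alpha_{1j}^*s_j\ge4m_0\kappa_g\nu\Delta_2\ge\frac{N\kappa_g\nu\vartheta\sqrt\chi}{12},$$
while $\bar s=0$ at $\vartheta=0$.

*Solution of client 1.* Put $\bar t=t(1-\bar u)$. The $z$ block of $\Phi(\alpha_1^*,\cdot)$ is
$$\mu\|z\|^2+\bar s(\nu+\mu z_2)z_1-\bar tz_2.$$
For small $\vartheta$, its minimizer is interior and has
$$z_1=-\frac{\bar s\,(2\nu+\bar t)}{\mu(4-\bar s^2)}.$$
Both choices of $t$ give $2\nu+\bar t\ge G_0/2$. Also, $(N\kappa_g\nu G_0)^2$ is at least a universal multiple of $H$. The solutions at $0$ and at $\vartheta$ are thus at least $c'\vartheta\sqrt{H\chi}/\mu$ apart, for a universal $c'>0$.

Choose $\vartheta$ so that this quantity equals $\sqrt{32\epsilon/\mu}$. This choice is admissible when $\epsilon_1$ is small. Lemma 5 gives $2S\vartheta^2/\delta^2\ge1/2$, so
$$S\ge\frac{c'^2H\chi\delta^2}{128\mu\epsilon}.$$
Taking $S=KT$ and combining this with the lower bound from training completes the proof. ∎
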